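# LOWER SEMICONTINUITY OF THE PARETO SET ON UNIONS OF POLYTOPES: POLYNOMIAL FOR TWO LINEAR CRITERIA, ∀ℝ-COMPLETE FOR THREE

Claude

*Autonomous unpublished manuscript*

UDC 519.8

This article continues the study [1-4] of how the Pareto set of the problem

$$(C,X):\ \text{"max"}\ \{Cx: x\in X\} \tag{1}$$

responds to changes in the $L\times n$ matrix $C$ of linear criteria. The feasible set $X\subset R^n$ is nonempty, compact, and unperturbed. Hausdorff lower semicontinuity of the Pareto set $\Pi$ at $C$ is called $I$-stability. Kozeratskaya [1, Proposition 14], crediting the mixed-integer study [2], states that for every nonempty bounded $X$ it is equivalent to

$$\mathrm{cl}\,S=\mathrm{cl}\,\Pi, \tag{2}$$

where $S$ is the set of strictly efficient points. For finite $X$ this is the familiar test of quasi-stability [3, 4]. The much larger class of continuous perturbations is treated in [5].

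We show that (2) is not necessary, even for a union of four segments, and we determine how far the test can be repaired on finite unions of polytopes. We know of no earlier complexity classification of $I$-stability for such sets.

Sec. 1 contains the definitions and a necessary condition valid for all compact $X$. The condition explains why (2) is correct for bounded mixed-integer linear problems.

Sec. 2 gives the main construction. For $L\ge3$ it encodes a system of bilinear inequalities in the dominated part of a union of segments and triangles. It follows that $C$ and the sets of strictly efficient, efficient, and semi-efficient points together do not determine $I$-stability.

Sec. 3 proves that, for each fixed $L\ge3$, recognizing $I$-stability on unions of polytopes given by their vertices is complete for the universal theory of the reals.

Sec. 4 shows that three criteria are the exact threshold: for $L=2$ the same question is decidable in polynomial time. It ends with the four-segment example.

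**1.** A point $x'$ *dominates* $x$ if $Cx'\ge Cx$ and $Cx'\ne Cx$, and *strictly dominates* it if $Cx'>Cx$. The points of $X$ not dominated in $X$ form the set $\Pi=\Pi(C,X)$ of efficient points. Those not strictly dominated form the set $P$ of semi-efficient points. Put $F(x)=\{u\in X:Cu=Cx\}$ and $S=\{x\in\Pi:F(x)=\{x\}\}$. We write $|\cdot|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. Compactness gives two facts.

a) For each $x\in X$ there is $x'\in\Pi$ with $Cx'\ge Cx$.

b) If $C_\nu\to C$, $x_\nu\to x\in\Pi$, $x'_\nu\in X$, and $C_\nu x'_\nu\ge C_\nu x_\nu$, then all limit points of $\{x'_\nu\}$ lie in $F(x)$.

**Definition 1** [1]. Problem (1) is *$I$-stable* if, for each $\varepsilon>0$, the $\varepsilon$-neighborhood of $\Pi(C',X)$ contains $\Pi(C,X)$ for all $C'$ sufficiently close to $C$.

**Definition 2.** A point $x\in\Pi$ is *lost* if some fixed neighborhood of $x$ misses $\Pi(C_\nu,X)$ for a sequence $C_\nu\to C$.

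Since $\Pi$ is totally bounded, the problem is $I$-stable exactly when no point is lost. By a) and b), no point of $\mathrm{cl}\,S$ is lost. Hence (2) is sufficient.

**Proposition 1.** If problem (1) is $I$-stable, then $C(S)$ is dense in $C(\Pi)$, and $x\in\mathrm{conv}(F(x)\cap\mathrm{cl}\,S)$ for every $x\in\Pi$.

**Proof.** Let $Y=C(\Pi)$. The values in $C(X)$ that are dominated with a gain of at least $1/\nu$ in the sum of the criteria form a closed set, so $Y$ is a $G_\delta$ set. The functions $f_i(y)=\max\{x_i:x\in X,\ Cx=y\}$, $i=1,\dots,n$, are upper semicontinuous on $Y$. By Baire's theorem their common continuity points are dense in $Y$.

Let $y$ be such a point, and suppose that $x\in X$, $Cx=y$, and $x_i<f_i(y)$. By a), b), and continuity, each $x'\in X$ near $x$ admits $x''\in X$ with $Cx''\ge Cx'$ and $x''_i>x'_i$. The criteria $u\mapsto Cu+\delta u_i\mathbf 1$, $\delta>0$, then show that $x$ is lost. Thus $y$ has only one preimage in $X$, and $y\in C(S)$.

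It follows that $Y\subseteq C(\mathrm{cl}\,S)$, so each $x'\in X$ admits $x''\in\mathrm{cl}\,S$ with $Cx''\ge Cx'$. If the second assertion fails at $x$, some linear form $w$ exceeds $w(x)$ on the compact set $F(x)\cap\mathrm{cl}\,S$. By b), $w(x'')>w(x')$ for $x'$ near $x$. The criteria $Cu+\delta w(u)\mathbf 1$ show that $x$ is lost. Q.E.D.

This gives a short proof of the test in the setting of [2].

**COROLLARY 1.** If $X=Q\cap(Z^k\times R^{n-k})$ for a polytope $Q$, then $I$-stability is equivalent to (2).

**Proof.** Let the problem be $I$-stable and $x\in\Pi\setminus\mathrm{cl}\,S$. Take a point $b\in F(x)\cap\mathrm{cl}\,S$ that has positive weight in the representation of $x$ given by Proposition 1. Every constraint of $Q$ active at $x$ is active at $b$. For $s\in S$ close to $b$, the point $x+s-b$ therefore belongs to $X$. It differs from $s$ and has the same criterion values, a contradiction. Q.E.D.

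**LEMMA 1.** If $X$ is a finite union of polytopes and problem (1) is $I$-stable, then $F(x)$ is finite for all $x\in\Pi$.

**Proof.** Otherwise $F(x)$ contains a segment, with direction $e$, say. Choose a point $u$ on it that is not an endpoint of its intersection with any of the polytopes. In each polytope containing $u$, the constraints active at $u$ are constant along $e$. Hence $(X\cap U)+\eta e\subseteq X$ for some $\eta>0$ and some neighborhood $U$ of $u$. The matrices $C+\delta\mathbf 1e^T$ show that $u$ is lost. Q.E.D.

We call problem (1) *polyhedral* if $C$ is rational and $X$ is a finite union of polytopes, each given by a list of rational vertices. The dimension $n$ is part of the input.

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to real solvability of systems of integer polynomial equations and inequalities. Their complements form $\forall\mathbb R$, and $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$; see [6].

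**2.** Given finite sets $T_1,\dots,T_M$ of rational vectors in $R^m$, consider the system

$$\zeta(p)<\mu_l\,\xi(p),\qquad p\in T_l,\quad l=1,\dots,M. \tag{3}$$

Its unknowns are two linear forms $\xi,\zeta$ on $R^m$ and real numbers $\mu_1,\dots,\mu_M$.

**Proposition 2.** Fix $L\ge3$. From (3) one can construct in polynomial time a polyhedral problem $(C,X)$, with $X$ a union of segments and triangles, such that:

1) $C,S,\Pi,P$ depend only on $L,m,M$; moreover, $\Pi=P$ and $\Pi\setminus\mathrm{cl}\,S=\{0\}$;

2) if (3) is solvable, the problem is not $I$-stable;

3) if (3) is unsolvable, the problem is $I$-stable.

**Proof.** Let $R^n=R^L\oplus R\oplus(R^m\oplus R^M)^4$. Write the points of $R^L$ as $(t,h)$, where $t\in R^{L-1}$ is the horizontal part and $h$ is the height. Let $k$ be the unit vector of the $h$-axis, and $b$ the unit vector of the summand $R$. Put

$$\omega=1/(20M),\qquad \Lambda=100/\omega .$$

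Take $C=J\pi$, where $\pi$ is the projection onto $R^L$ and the rows of $J$ are the forms

$$h-2L\Lambda t_i\quad(i=1,\dots,L-1),\qquad h+2L\Lambda(t_1+\dots+t_{L-1}).$$

Then $Jk=\mathbf 1$, and $J(t,h)\ge0$ implies $h\ge2\Lambda|t|$. In particular $J$ is invertible.

The set $X$ is the union of four blocks. In these blocks, the pair $(u,u')$ runs through the four rotations by right angles of the standard basis of the $(t_1,t_2)$-plane. Each block has its own copy of $R^m\oplus R^M$. The sets $T_l$ are placed in its copy of $R^m$, and $q_1,\dots,q_M$ denote the basis of its copy of $R^M$.

Write $\langle a;g\rangle=\mathrm{conv}\{a,a+g\}$ and $\langle a;g\pm g'\rangle=\mathrm{conv}\{a,a+g+g',a+g-g'\}$, and call $a$ the apex. A block contains

- the *ramp* $\langle -b;\ u+2k\pm u'/2\rangle$,
- the *spike* $\langle b;\ u+u'\rangle$,
- the *guard* $\langle 0;\ (u+u'-k/12)/2\rangle$.

For each $l$ and each of the two values $\theta=\pm4l\omega$, with $d=u+\theta u'$, it also contains

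- the *plate* $\langle b;\ d\pm\omega(u'+q_l)\rangle$,
- the *probes* $\langle 0;\ (d+k+p)/2\rangle$, $p\in T_l$.

Note that $|\theta|\le1/5$ and $|\theta|+\omega\le1/4$. Let $A$ be the union of the guards and probes, and $B$ the union of the other pieces. The $b$-coordinate is $0$ on $A$ and $\pm1$ on $B$.

1) Let $N$ be the union of the ramps and spikes. The image under $\pi$ of any point of $X\setminus(N\cup\{0\})$ lies vertically below a point of $\pi(N)$. So such a point is strictly dominated.

On the ramps $h=2|t|$, and on the spikes $h=0$. A ramp point $(t,h)$ is at horizontal distance at least $|t|/4$ from the spikes. Thus $h$ is an $8$-Lipschitz function of $t$ on $\pi(N)$, and no point of $N\cup\{0\}$ dominates another. The map $\pi$ is injective on $N\cup\{0\}$ except that $\pi(\pm b)=\pi(0)$. Therefore

$$\Pi=P=N\cup\{0\},\qquad S=N\setminus\{b,-b\},\qquad F(0)=\{0,b,-b\}.$$

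This proves 1), and shows that only the origin can be lost.

2) Let $\xi,\zeta,\mu_l$ solve (3). For small $\delta>0$ put $C'=J\pi'$, where $\pi'$ is the identity on $R^L$ and, in each block,

$$\pi'b=\delta k,\qquad \pi'p=\delta\xi(p)u'+\tfrac12\delta^2\zeta(p)k,\qquad \pi'q_l=\delta\mu_lk .$$

The image of each guard lies vertically below that of its spike. A probe point $\tau(d+k+p)$, $0\le\tau\le1/2$, has height $\tau(1+\delta^2\zeta(p)/2)$. At the same horizontal position, the ramp has height $2\tau-\delta$ and the plate has height $\delta+\tau\delta^2\mu_l\xi(p)$.

For $\tau>0$, the mean of these two heights exceeds the height of the probe, by (3). For $\tau=0$ the plate is higher than the probe. So all of $A$ is strictly dominated, and the origin is lost.

3) Every $C'$ close to $C$ factors as $J'\pi'$, with $J'$ close to $J$ and $\pi'$ equal to the identity on $R^L$. Put $v=\pi'b$, and let $E$ be the restriction of $\pi'$ to $(R^m\oplus R^M)^4$. Both tend to zero as $C'\to C$, and $o(1)$ refers to this limit. If $x'$ dominates $x$ under $C'$, their images $y'=(t',h')$ and $y=(t,h)$ under $\pi'$ satisfy

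$$h'>h,\qquad h'-h\ge\Lambda|t'-t| . \tag{4}$$

We then say that $y'$ is *above* $y$. Relation (4) survives deletion of $t_3,\dots,t_{L-1}$. We delete these coordinates and work in $R^3$, with $v=(s,r)$, $s\in R^2$.

We claim that $A$ contains a point of norm $O(|v|)$ that is not dominated by any point of $B$. This suffices. Indeed, that point is efficient or is dominated by an efficient point of $A$. By b), the efficient point so obtained tends to $0$, the only point of $F(0)\cap A$.

To prove the claim, extend the image of every piece to a cone with the same apex. The cones from $B$ have apex $\pm v$, and their direction vectors satisfy $h\le3|t|$. If $v=0$, none of their points is above $0$, and the claim holds. Otherwise rescale so that $|v|=1$. It is enough to find a point $y$ on a guard ray or probe ray, with $|y|\le6$, that has no point of these cones above it.

Suppose a point $y'$ of one of the cones is above $y$, where $|y|\le6$. For $\Delta=|t'-t|$ we get $\Lambda\Delta\le1+3(\Delta+7)+6$, and hence

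$$|t'-t|<\omega/3 . \tag{5}$$

Define the *shadow* of a piece as the plane cone generated by its unperturbed horizontal projection. By (5), $t$ is within $|s|+\omega/3+o(1)$ of the shadow of the piece that supplies $y'$.

*First case: $|s|\ge\omega$ or $r=-1$.* If $|s|\ge\omega$, rotate by a right angle, if needed, to obtain $|s_1-s_2|\ge\omega$. Take the point $y=(6,6,-1/2)$ on a guard ray. Apart from the spike with direction $(1,1)$, all pieces of $B$ have shadows in $\{t_2\le t_1/2\}\cup\{t_1\le t_2/2\}$. This set is at distance $2$ from $(6,6)$, so only that spike could supply $y'$.

If $|s_1-s_2|\ge\omega$, the shifted spike is at horizontal distance at least $\omega/2$ from $y$, contrary to (5). If $r=-1$, it is lower than $y$. The claim holds in this case.

*Second case: $|s|<\omega$ and $r=1$.* Rotate so that $s_1=-|s|$, and use the block with $u=(1,0,0)$, $u'=(0,1,0)$. Put $\psi(t,h)=h-2t_1$ and $\gamma=1+2|s|$. The ramp lies in the plane $\psi=-\gamma$. The probe ray with data $l,\theta,p$ meets this plane at

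$$y=\frac{\gamma\,(d+k+Ep)}{1-\psi(Ep)} .$$

Assume that each of these points has a point $y'$ of the cones above it. We will construct a solution of (3).

Since (4) implies $\psi(y'-y)>0$, the point $y'$ is not on the ramp of this block. The horizontal part of $y$ is $\gamma(1,\theta)+o(1)$. The shadows of the other plates of the block consist of rays with directions $(1,\theta')$, where $|\theta'-\theta|\ge3\omega$ and $|\theta'|\le1/4$. They are at distance at least $12\omega/5$ from $\gamma(1,\theta)$. The spikes, and the pieces of $B$ in other blocks, have shadows in $\{|t_2|\ge t_1\}$, at distance at least $2/5$.

Hence $y'$ comes from the plate with data $l,\theta$. This plate lies in the plane through $v$ spanned by $d$ and $f_l=u'+Eq_l$. The form $\det(d,f_l,\cdot)$ tends to $h$, so it is positive on $y'-y$. Therefore $\det(d,f_l,y-v)<0$. Multiplying by $1-\psi(Ep)$ and dropping a multiple of $d$ gives

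$$\det(d,\ f_l,\ \gamma k-v+\tilde Ep)<0,\qquad \tilde Ep=\gamma Ep+\psi(Ep)v .$$

The linear map $\tilde E$ does not depend on $l$ or $\theta$, and $\theta$ occurs only in the first argument. Averaging over the two signs of $\theta$ replaces $d$ by $u$.

The form $\det(u,f_l,\cdot)$ is a positive multiple of $h-\mu_lt_2$ for some $\mu_l$ with $|\mu_l|\le1$. On the vector $\gamma k-v=(-s_1,-s_2,2|s|)$, the latter form equals $2|s|+\mu_ls_2\ge0$. Consequently

$$h(\tilde Ep)<\mu_l\,t_2(\tilde Ep),\qquad p\in T_l,\quad l=1,\dots,M .$$

Thus $\zeta=h\circ\tilde E$, $\xi=t_2\circ\tilde E$, and the $\mu_l$ solve (3). This contradiction proves the claim. Q.E.D.

**COROLLARY 2.** For every $L\ge3$ there are two polyhedral problems with the same $C,S,\Pi,P$, exactly one of which is $I$-stable.

**Proof.** Take $m=M=1$, with $T_1=\{1\}$ for one problem and $T_1=\{1,-1\}$ for the other. Q.E.D.

**3.** We use the theorem of Mnëv [7] and Shor [8] in the form presented in [6]. Suppose that for each $i=1,\dots,m$ an ordering of the other indices is given. The question is whether there are nonvertical lines $\ell_1,\dots,\ell_m$ with strictly decreasing slopes such that each $\ell_i$ meets the others at distinct points, in the given order from left to right. This problem, *simple stretchability*, is $\exists\mathbb R$-complete.

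**Proposition 3.** For every fixed $L\ge3$, recognizing $I$-stability of polyhedral problems is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard when $X$ is a union of segments and triangles, $\Pi=P$, and $\Pi\setminus\mathrm{cl}\,S$ is a single point.

**Proof.** *Hardness.* By Proposition 2, it suffices to express simple stretchability in the form (3). Let $e_1,\dots,e_m$ be the basis of $R^m$, and let $\ell_i$ be the graph of $\mu\mapsto\zeta(e_i)-\mu\xi(e_i)$. The inequality for the vector $e_i-e_j\in T_l$ says that $\ell_i$ is below $\ell_j$ at the abscissa $\mu_l$.

Put $p_{ij}=p_{ji}=e_i-e_j$ for $i<j$. Let $T_1$ consist of all the $p_{ij}$, and let $T_2=-T_1$. Whenever $j$ precedes $j'$ in the ordering for $i$, add the set $\{-p_{ij},p_{ij'}\}$.

In a solution we may assume $\mu_1<\mu_2$, changing the signs of $\xi$ and all $\mu_l$ if necessary. Then $T_1$ and $T_2$ force the slopes to decrease. Each further set says that its abscissa is to the right of $\ell_i\cap\ell_j$ and to the left of $\ell_i\cap\ell_{j'}$. So the lines realize the orderings. Conversely, any realization admits such abscissas.

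*Membership.* Let $\Phi(\varepsilon,\delta)$ be the following statement: there are $x\in\Pi(C,X)$ and $C'$ with $|C'-C|<\delta$ such that the cube $U=\{u:|u-x|\le\varepsilon\}$ misses $\Pi(C',X)$. The problem fails to be $I$-stable exactly when, for all sufficiently small $\varepsilon>0$, this statement holds for all sufficiently small $\delta>0$.

For a polytope $Q$ of $X$, the vectors dominated by points of $C'(Q)$ form a union of relative interiors of faces of $C'(Q)-R^L_+$. Hence $C'(\Pi(C',X))$ is a union of relatively open cells in the arrangement of the facet hyperplanes of all these polyhedra. As $L$ is fixed, these cells can be listed with polynomially many arithmetic operations and comparisons.

For each listed cell and each $Q$, consider the condition that some $u\in Q\cap U$ has $C'u$ in the cell. It is a linear system in the weights of the vertices of $Q$, and Motzkin's transposition theorem supplies a certificate when it is infeasible. The inclusion $x\in\Pi(C,X)$ is verified using vertex weights for $x$ and the cells for $C$. Thus $\Phi$ has real certificates checkable in polynomially many operations. The Cook–Levin construction over the reals [9] turns this into an existential formula for $\Phi$, computable in polynomial time.

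It remains to remove the two limits, which we do by a known device; compare [10]. Elimination of one quantifier block [11, Theorem 14.16] describes $\Phi$ by the signs of integer polynomials in $\varepsilon,\delta$. Their degrees and coefficient bit lengths are at most $2^\sigma$, where $\sigma\ge1$ is polynomial in the input length. Put

$$\varepsilon_0=2^{-2^{\sigma+1}},\qquad \delta_0=2^{-2^{2\sigma+2}} .$$

At $(\varepsilon_0,\delta_0)$ each nonzero polynomial of this size has the sign of its lowest term, with terms ordered first by the power of $\delta$ and then by that of $\varepsilon$. This follows by bounding the other terms by geometric series. The same sign occurs for all small $\varepsilon$ and all $\delta$ small relative to $\varepsilon$. Failure of $I$-stability is therefore equivalent to $\Phi(\varepsilon_0,\delta_0)$. Both constants are defined by polynomially many squarings. Q.E.D.

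Thus for $L\ge3$ no correct replacement of (2) can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$. Failure of $I$-stability has no polynomial-time verifiable certificates of polynomial length unless $\mathrm{NP}=\exists\mathbb R$.

Since $\Pi=P$ in the hard instances, their Pareto mappings are Hausdorff upper semicontinuous at $C$ [1, Corollary 2]. Recognizing Hausdorff continuity is therefore also $\forall\mathbb R$-hard.

**4.** For $L=1$, Proposition 1 and the sufficiency of (2) show that $I$-stability means uniqueness of the optimum. We now settle the remaining case.

**Proposition 4.** For $L=2$, $I$-stability of a polyhedral problem can be decided in polynomial time.

**Proof.** *Step 1. Reduction to collinear points.* Compute $Y=C(\Pi)$ as in Sec. 3. It consists of polynomially many points and open intervals.

Call a segment between two vertices of the same polytope a *chord*, allowing equal endpoints. If $y\in Y\cap C(Q)$, then $y$ lies on a supporting line of $C(Q)$. So $Q\cap C^{-1}(y)$ is a face of $Q$ or a hyperplane section of a face, and it is the convex hull of its points on chords.

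Cut the intervals of $Y$ at the images of vertices and at isolated intersections with images of chords. A chord whose image meets one of the resulting intervals defines an affine lift of that whole interval to $X$. Two different lifts agree at no more than one point, so their presence excludes $I$-stability by Proposition 1. We may thus assume that every interval has a single lift, which lies in $S$.

It remains to examine the fibers $F=X\cap C^{-1}(y)$ over the other points $y\in Y$. At most two intervals end at $y$, one from the upper left and one from the lower right. If $F\subseteq\mathrm{cl}\,S$, no point of $F$ is lost. Otherwise $F\cap\mathrm{cl}\,S$ consists of the limits of the lifts of these intervals.

In the latter case, Proposition 1 and Lemma 1 show that $I$-stability requires both intervals to exist and $F=\{b_0,\dots,b_m\}$. Here the points lie in this order on the segment from the left limit $b_0$ to the right limit $b_m$. All these conditions can be checked in polynomial time.

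We must now decide whether an inner point $b_j$ is lost. Translate so that $b_i=z_ie$, with $z_0<\dots<z_m$ and $z_j=0$.

*Step 2. A covering condition.* Let $G_i$ be the set of nonzero vectors from $b_i$ to the vertices of the polytopes containing it. No nonzero vector $u$ in a tangent cone of these polytopes at $b_i$ has $Cu\ge0$, since $b_i$ is efficient and $F$ is finite. By compactness there is $c>0$ such that

$$\mathrm{dist}(C'u,R^2_+)\ge c|u| \tag{6}$$

for all such $u$ and all $C'$ near $C$.

Measure the arguments of vectors outside $R^2_+$ in $(\pi/2,2\pi)$. Let $\lambda_i$ be the least of the angle $\pi$ and the angles $\arg Cg$, $g\in G_i$. Let $\rho_i$ be the greatest of $3\pi/2$ and the angles $\arg Cg$. The image of the tangent cones at $b_i$, with $-R^2_+$ added, is the sector $D_i=\{0\}\cup\{\lambda_i\le\arg\le\rho_i\}$. Primes denote the same objects for $C'$.

Uniqueness of the two lifts gives $\lambda_0<\lambda_i$ for $i\ne0$ and $\rho_i<\rho_m$ for $i\ne m$. In particular

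$$D_j\setminus\{0\}\subseteq\mathrm{int}\,D_0\cup\mathrm{int}\,D_m . \tag{7}$$

It also shows that the vector $g\in G_0$ with $\arg Cg=\lambda_0$ is unique up to a positive factor. Hence $\lambda'_0=\arg C'g$ for $C'$ near $C$.

We claim that $b_j$ is lost exactly when there are $C'$ arbitrarily near $C$ such that, with $v=C'e$,

$$D'_j\subseteq\bigcup_{i\ne j}(z_iv+\mathrm{int}\,D'_i). \tag{8}$$

If (8) holds, every $x\in X$ near $0$ satisfies $C'x<C'(b_i+u)$ for some $i\ne j$ and some tangent vector $u$ at $b_i$. By (6), $u$ is small, so $b_i+u\in X$. Hence $b_j$ is lost.

Conversely, let $b_j$ be lost. By a) and b), for suitable $C'$ all points of $X$ in a fixed neighborhood of $0$ are dominated by points near the other $b_i$. Adding a small positive multiple of the sum of the criteria to each criterion, as in [1], makes these dominations strict. By (6), the union in (8) then covers the part of $D'_j$ in a fixed disk about $0$. It covers the rest by (7), because $v\to0$. This proves the claim.

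Inclusion (8) is invariant under positive scaling of $v$. By (7) and compactness, it also persists under small changes of the angles. We obtain the following rule.

(∗) Let $C'$ be close to $C$ with $C'e=0$, and suppose (8) holds for its sectors and some vector $v$. Then (8) holds, with $v$ the image of $e$, for matrices arbitrarily near $C'$.

Indeed, take the maps $u\mapsto C'u+\delta\varphi(u)v$, where $\varphi$ is a linear form with $\varphi(e)=1$.

*Step 3. The order of the angles.* If $\rho_j\le\rho_i$ for some $i<j$, then $D_j\subseteq D_0\cup D_i$. Rule (∗), with $C'=C$ and $v=-\mathbf 1$, shows that $b_j$ is lost. The case $\lambda_j\ge\lambda_k$ for some $k>j$ is symmetric.

The point $b_j$ is also lost if $\rho_m\ge\lambda_0+\pi$. To see this, take $\arg v$ slightly greater than $\lambda_0$. The sets in (8) are closed under subtraction of $R^2_+$, so it suffices to cover the two boundary rays of $D_j$. The left ray is covered by the set with index $0$. If $\rho_m>\lambda_0+\pi$, the right ray is covered by the set with index $m$. In the case of equality, a fixed initial part of the right ray is covered by the set with index $0$, and the rest by the set with index $m$.

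After running these tests for all inner points, we may assume that

$$\lambda_0<\dots<\lambda_m\le\pi,\qquad 3\pi/2\le\rho_0<\dots<\rho_m<\lambda_0+\pi .$$

The same inequalities hold for $C'$ near $C$.

*Step 4. A cross-ratio test.* If (8) holds, the origin is covered. So $v\in\mathrm{int}\,D'_i$ for some $i<j$, or $-v\in\mathrm{int}\,D'_k$ for some $k>j$. The second alternative becomes the first on interchanging the criteria and reversing the order of the $b_i$, and the algorithm examines both. Assume therefore that $\lambda'_0<\arg v<\rho'_j$.

Write $[a,a']=\det(a,a')$, and let $r_l$ be a vector of argument $\rho'_l$. For $\tau>0$, the angle $\alpha(z)=\arg(\tau r_j-zv)$ increases with $z$ from $\arg v$ to $\arg v+\pi$. The $l$-th set in (8) contains $\tau r_j$ exactly when $\lambda'_l<\alpha(z_l)<\rho'_l$.

If the upper inequality holds for some $l\ne j$, then the lower one holds for the least such $l$. This is clear for $l=0$, and otherwise $\alpha(z_l)>\alpha(z_{l-1})\ge\rho'_{l-1}>\lambda'_l$. Hence $\tau r_j$ is covered exactly when

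$$\tau<|z_i|\frac{[v,r_i]}{[r_i,r_j]}\ \text{ for some } i<j,\qquad\text{or}\qquad \tau>z_k\frac{[v,r_k]}{[r_j,r_k]}\ \text{ for some } k>j .$$

All $\tau>0$ are covered exactly when, for some $i<j<k$,

$$\chi(v,r_i,r_j,r_k):=\frac{[v,r_i]\,[r_j,r_k]}{[v,r_k]\,[r_i,r_j]}>\frac{z_k}{|z_i|}. \tag{9}$$

Inequality (9) forces $\arg v<\rho'_i$. Then $v\in\mathrm{int}\,D'_0\cup\mathrm{int}\,D'_i$, and the corresponding set in (8) covers the left ray of $D'_j$, including the origin. So (8) is equivalent to (9) holding for some pair $i,k$.

Expressing the brackets through sines shows that, where it is positive, $\chi$ strictly decreases in $\arg v$ and $\arg r_j$. It strictly increases in $\arg r_i$ and $\arg r_k$.

From now on let the $r_l$ be rational vectors with the unperturbed arguments $\rho_l$. For each pair $i<j<k$ compute $\chi_0=\chi(Cg,r_i,r_j,r_k)$. If $\chi_0>z_k/|z_i|$, then $b_j$ is lost by (∗). If $\chi_0<z_k/|z_i|$, this pair cannot satisfy (9) for $C'$ near $C$.

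*Step 5. The case $\chi_0=z_k/|z_i|$.* If $\rho_i=3\pi/2$, compose $C$ with a small clockwise rotation. This keeps $\rho_i$ fixed and lowers $\lambda_0,\rho_j,\rho_k$ by equal amounts. So $\chi_0$ increases, and $b_j$ is lost by (∗).

Otherwise, the angles $\rho'_i$ and $\rho'_k$ are attained on vectors $d\in G_i$ and $d'\in G_k$ with $\arg Cd=\rho_i$ and $\arg Cd'=\rho_k$. By monotonicity we may try all such pairs separately. Scale the vectors $a\in G_j$ with $\arg Ca=\rho_j$ so that $Ca=r_j$, and let $H$ be their convex hull. The question is whether there are $C'$ arbitrarily near $C$ with

$$\arg C'g<\arg C'e<\arg C'd,\qquad \chi(C'e,C'd,C'a,C'd')>z_k/|z_i|\quad(a\in H). \tag{10}$$

The space $W=\mathrm{span}(e,g,d')$ has dimension $3$, and $W\cap\ker C$ is spanned by $e$. Suppose $d\notin W$. Choose a form $\varphi$ that vanishes on $W$ and has $\varphi(d)=1$. The perturbation $Cu+\delta\varphi(u)r_j$ increases $\rho_i$, does not decrease $\rho_k$, and preserves $\lambda_0$, $\rho_j$, and the equality $Ce=0$. Again $b_j$ is lost by (∗).

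Finally, let $d\in W$. The set $H\cap W$ is empty, a point, or a segment parallel to $e$. Its endpoints can be found by linear programming. We claim that (10) is solvable arbitrarily near $C$ exactly when there is a sequence of linear maps $C':W\to R^2$ such that

- $C'\to C|_W$ and $\arg C'e\to\lambda_0$;
- (10) holds with $a$ ranging only over these endpoints.

Necessity follows from the strict monotonicity of $\chi$ and the assumed equality. For sufficiency, write the inequality for $\chi$ in (10) as $[C'a,w]>0$, where

$$w=|z_i|\,[C'e,C'd]\,C'd'+z_k\,[C'e,C'd']\,C'd .$$

By the assumed equality, we can rescale $w$ by positive factors so that $w\to r_j$. The form $f=[C'\cdot,w]$ on $W$ is positive on $H\cap W$. It tends to the restriction of $f_0=[C\cdot,r_j]$, which vanishes on $H$.

By Farkas' lemma, a form on $W$ that is nonnegative on $H\cap W$ extends to a form on $R^n$ that is nonnegative on $H$. By Hoffman's error bound for linear systems [12], the extension can be chosen with norm at most a constant times the original norm. Subtract from $f-f_0$ a sufficiently small positive multiple of a fixed form equal to $1$ on $H$, extend, and add that multiple back. This extends $f$ to $R^n$ with $f>0$ on $H$ and $f\to f_0$.

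Now extend $C'$ to $R^n$ in any way such that $C'\to C$. Add the map $u\mapsto(f(u)-[C'u,w])w^*$, where $w^*$ is bounded and $[w^*,w]=1$. This correction vanishes on $W$ and tends to zero. The corrected matrices satisfy (10), which proves the claim.

The condition in the claim is a first-order sentence over the reals. It has a fixed form, and its rational parameters have polynomial length. Quantifier elimination, performed once for this form, reduces it to a fixed number of polynomial sign tests. There are polynomially many choices of $y,j,i,k,d,d'$, so the whole procedure takes polynomial time. Q.E.D.

**Example.** Let $n=3$, $Cx=(x_1,x_2)$, and $\beta>2$. Let $X$ be the union of the four segments

$$[(0,0,-1),(-2,1,-1)],\quad[(0,0,1),(1,-2,1)],\quad[0,\tfrac12(-\beta,1,0)],\quad[0,\tfrac12(1,-\beta,0)].$$

The nonzero points of the last two segments are strictly dominated by points of the first two. Hence $\Pi=P$ consists of the first two segments and the origin, and $S=\Pi\setminus\{0,(0,0,\pm1)\}$. These sets do not depend on $\beta$, and (2) fails.

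In the notation of the proof, $z=(-1,0,1)$, $Cg=(-2,1)$, $r_0=(0,-1)$, $r_1=(1,-\beta)$, and $r_2=(1,-2)$. The inequalities of Step 3 hold, and $\chi_0=2(\beta-2)/3$. Interchanging the criteria gives the same value. Since $\rho_0=3\pi/2$, Steps 4 and 5 show that the problem is $I$-stable exactly when $\beta<7/2$.

Thus $\beta=3$ contradicts the necessity part of [1, Proposition 14], and the pair $\beta=3$, $\beta=4$ extends Corollary 2 to $L=2$. Propositions 15 and 16 of [1] use only the sufficiency part, so the example does not affect them.
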